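# On Dubins Paths to a Sequence of Circles and Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dubins vehicle starts from a given configuration and has to visit $n$ targets in a given order, in a plane without obstacles. A target may be a circle of any radius that must be met tangentially, or any closed region bounded by segments and circular arcs. No separation, disjointness or convexity is assumed. We show that a path at most $1+\varepsilon$ times as long as the shortest one, and missing each target by at most $\delta$, can be computed in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. The length of the shortest path is discontinuous in the contact configurations, but among nearby contacts only the two extreme ones need to be remembered. Tangency is essential. If circles are to be entered at prescribed nonzero angles, the same task is NP-hard with $1+\varepsilon$ replaced by $2^{N^\chi}$, where $N$ is the input size and $\chi<1$ is any constant. This holds for concentric circles followed by one disk, and it holds for arbitrarily small angles if two angles per circle are permitted.

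## 1 Introduction

A fixed-wing aircraft in level flight is usually modeled as a Dubins vehicle, which has constant speed and a minimum turning radius. Its shortest path between two configurations consists of at most three arcs and segments [1]. In surveillance, the natural terminal condition is tangential arrival on a circle around the object of interest. This problem was studied under restrictions in [2, 3]. Chen [4] treated it for arbitrary radii and initial conditions, and computed the solution in constant time. He also gave an example (his Case D) in which sampling the target circle returns a path far from the optimum. The cause is that the Dubins distance is discontinuous.

The missions that motivate [4], including the Dubins traveling salesman problem with neighborhoods, involve many targets. Even when their order is given, a contact configuration must be chosen on each, and a small error in one choice can force a full extra turn later.

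For point targets, approximation factors of $5.03$ and about $4.21$ were obtained in [5, 6]. A factor $1+\pi/3+\varepsilon$ was obtained in [7] for consecutive points at least two turning radii apart. For separation at least four turning radii, [8] reduces the problem to a family of convex programs. For regions, sampling is combined with lower bounds that certify the result afterwards [9], with no polynomial bound on the work. Without the curvature constraint, approximation schemes for touring regions are known [10, 11]. With it, we know of no polynomial-time approximation scheme for disks, polygons or tangential circles.

In this paper such a scheme is given for all these targets at once (Theorem 1). The computed path obeys the curvature bound exactly and meets the targets up to a tolerance $\delta$, which enters the running time only through $\log(1/\delta)$. Two further results mark the limits of the theorem. With prescribed nonzero entry angles, approximation within a nearly exponential factor is NP-hard, even with the tolerance (Theorem 2). Without the tolerance, even a constant factor would decide the sum-of-square-roots problem (Proposition 1).

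The closest earlier work in method concerns polygonal obstacles. Decomposing a path at its contacts goes back to Fortune and Wilfong [12] and Jacobs and Canny [13]. Backer and Kirkpatrick [14, 15] deform paths into a normal form and filter out redundant ones. They obtain an approximation scheme whose running time is polynomial in the length of the path as well as in the input size and $1/\varepsilon$. We borrow the idea of filtering contacts from them, and the general practice of trimming a dynamic program from [16]. The main new ingredients are a sliding lemma that is uniform over circles of all radii (Lemma 3) and its consequence for arbitrary ordered targets (Lemma 6). The running time has no polynomial dependence on the length of the path.

## 2 Problem formulation

### 2.1 Optimal control problem

Normalize the speed and the minimum turning radius to one. Write $e(\theta)=(\cos\theta,\sin\theta)$ and $\nu(\theta)=(-\sin\theta,\cos\theta)$. A *configuration* is a pair $q=(p,\theta)$. A *path* $\gamma$, of length $|\gamma|$, is a solution of
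$$\dot p=e(\theta),\qquad \dot\theta=u\in[-1,1].$$
The initial configuration $q_0$ has $p=0$ and $\theta=0$. The left and right turning centers $o^\pm=p\pm\nu(\theta)$ satisfy
$$\dot o^\pm=(1\mp u)\,e(\theta).\tag{1}$$
As usual, S denotes a segment, L and R denote left and right unit arcs, and C denotes either arc. Pieces may have length zero. Any two configurations are joined by a shortest path of type CSC or CCC, with arcs shorter than $2\pi$ [1].

A *region* is a set built by finite unions and intersections from closed half-planes, closed disks (possibly points) and complements of open disks. A *target* is a nonempty finite union of sets of three kinds:

1. all configurations whose position lies in a given region;
2. all configurations tangent to a given oriented circle or line;
3. a single configuration.

The terminal condition of [4] is the union of the two orientations of one circle. Input numbers have the form $a+b\sqrt w$ with $a,b,w$ rational, and headings are given by direction vectors. The bit size of the input is $N$.

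A path *visits* a list of targets if it lies in them at some nondecreasing sequence of times.

**Problem 1.** Given targets $T_1,\dots,T_n$, find a shortest path from $q_0$ that visits them.

Its length is denoted by $L^*$. Targets are closed, so this minimum and the similar ones below are attained, by the Arzelà–Ascoli theorem. A path from $q_0$ is *$\delta$-feasible* if, at nondecreasing times, it comes within $\delta$ of a configuration of each target, both in $p$ and in $e(\theta)$.

### 2.2 Necessary conditions

Two paths are *close* if their lengths are close and their configurations are uniformly close after time is rescaled to $[0,1]$. A *deformation* is a continuous family $\gamma_\lambda$, $0\le\lambda\le1$. A path is *locally shortest* if no sufficiently close path with the same end configurations is shorter. Subpaths inherit this property. A path *has a half-turn* if its heading, lifted continuously to $\mathbb R$, takes two values that differ by $\pi$.

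**Lemma 1.** *A locally shortest path without a half-turn is of type CSC.*

*Proof.* By the maximum principle for local minimizers [17, 18], there are a constant vector $P$, a constant $\lambda_0\ge0$ and a continuous function $p_\theta$, not all zero, such that
$$\langle P,e(\theta)\rangle+|p_\theta|=\lambda_0,\qquad u=\operatorname{sign}p_\theta\quad\text{where }p_\theta\ne0 .$$
If $P=0$, then $p_\theta$ never vanishes and the path is one arc. Otherwise rotate and scale so that $P=(1,0)$. Then $|p_\theta|=\lambda_0-\cos\theta$.

Suppose that $p_\theta$ vanishes at both ends of a time interval and nowhere inside. Then $\theta$ crosses a whole component of $\{\cos\theta<\lambda_0\}$, which has length at least $\pi$. This is excluded. So the zero set of $p_\theta$ is empty or connected. The heading is constant on it, and there is at most one arc on either side. $\square$

## 3 Characterization of the shortest path

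In Sections 3 and 4, all constants hidden in $O(\cdot)$ are absolute.

### 3.1 Sliding along a circle

**Lemma 2.** *If $\gamma$ has a half-turn, there are paths $\gamma^z$, continuous in $z\in\mathbb R^2$ and with $\gamma^0=\gamma$, such that:*

- *$\gamma^z$ has the same initial configuration and final heading as $\gamma$, and its final position is translated by $z$;*
- *$|\gamma^z|\le|\gamma|+O(|z|+\sqrt{|z|})$;*
- *$\gamma^z$ is obtained by inserting seven pieces at three points of $\gamma$.*

*Proof.* Rotate so that $\gamma$ takes the headings $0$, $\pi/2$ and $\pi$. For $z\neq0$ let $\mu=\min(1,\sqrt{|z|})$. With subscripts denoting lengths, insert $R_\mu S_{s_1}L_\mu$ at heading $0$, $L_\mu S_{s_2}R_\mu$ at heading $\pi$, and $S_{s_3}$ at heading $\pi/2$. The final position moves by
$$\big((s_1-s_2)\cos\mu,\ \ s_3-4(1-\cos\mu)-(s_1+s_2)\sin\mu\big).$$
This equals $z=(z_x,z_y)$ if
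$$s_{1,2}=\frac{|z|}{\sin\mu}+\frac{\max(\pm z_x,0)}{\cos\mu},\qquad s_3=z_y+4(1-\cos\mu)+(s_1+s_2)\sin\mu .$$
These lengths are nonnegative, continuous and $O(|z|+\sqrt{|z|})$. $\square$

For $c\in\mathbb R^2$ and $r\in\mathbb R$, consider the configurations
$$A(\theta)=(c-r\nu(\theta),\theta).\tag{2}$$
They are tangent to the circle of center $c$ and radius $|r|$, oriented according to the sign of $r$. For $r=0$ they are all configurations at $c$.

A *contact curve* is a curve (2), or the set of configurations tangent to an oriented line. It is *tight* if it has the form (2) with $|r|<1$, and then it is parametrized by $\theta$. Every other contact curve is *flyable*: the vehicle can follow it, and it is parametrized by distance flown.

Let $A$ be tight. Its turning centers are $o^\pm(\theta)=c\pm(1\mp r)\nu(\theta)$. For any contact curve $B$, define a set $\Sigma(A,B)$ of at most eight *critical headings* modulo $2\pi$ as follows.

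- If $B$ is a line through $p_B$ with heading $\theta_B$, take the solutions of $\langle o^\pm(\theta)-p_B,\nu(\theta_B)\rangle=\pm1$.
- If $B$ has the form (2) with data $(c',r')$, put $d=c'-c$ and
$$F^\pm(\theta)=|o^\pm(\theta)-c'|^2-(1\mp r')^2,\qquad G(\theta)=\langle d,\nu(\theta)\rangle-(r'-r).$$
For $d\ne0$, take the zeros of $F^+$, $F^-$, $G$ and $G'$. For $d=0$, take the empty set.

The zeros of $F^\pm$ are the headings from which one unit arc leads to $B$, which is the situation of Case D in [4]. The definition is invariant under reflection of the plane. The distance to the empty set is taken to be infinite.

**Lemma 3.** *Let $A$ be tight, let $B$ be any contact curve, and let $I$ be a closed interval with*
$$|I|\le\tfrac13,\qquad 4|I|<\operatorname{dist}(I,\Sigma(A,B)).$$
*Let $\gamma$ be a path of positive length from $A(I)$ to a configuration $g\in B$. Suppose that $\gamma$ is of type CSC or has a half-turn. Then $\gamma$ can be deformed into a path that starts at an end of $A(I)$, through paths from $A(I)$ to $g$ of length at most*
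$$|\gamma|+O\Big(|I|+\sqrt{|I|\min(1,|\gamma|)}\Big).$$

*Proof.* We vary the initial parameter $\theta$ through CSC paths ending at $g$. Let $\psi$ and $\ell$ be the heading and length of the segment, and let $\theta_g$ be the final heading. The signed turns are $\alpha=\psi-\theta$ and $\beta=\theta_g-\psi$. Put $a=1-r\in(0,2)$.

If the first arc is L and the last arc has fixed center $o'$, then
$$o'-o^+(\theta)=\ell e(\psi)-k\nu(\psi),$$
where $k=0$ for LSL and $k=2$ for LSR. Differentiating in $\theta$ where $\ell>0$ gives
$$\ell'+k\psi'=a\cos\alpha,\qquad \ell\psi'=-a\sin\alpha.\tag{3}$$
In both cases the total length has derivative $a\cos\alpha-1\in[-3,1]$. Each CSC deformation used below consists of at most two monotone variations of $\theta$ inside $I$. It therefore adds at most $6|I|$ to the length.

Suppose that we meet a path with a half-turn, starting at $A(\bar\theta)$. This includes the case that $\gamma$ has one. Then $|\gamma|\ge\pi-6|I|>1$. From any $A(\theta)$ with $\theta\in I$, turn to heading $\bar\theta$, which leaves a position error of at most $2|I|$. Then follow a translate of that path, corrected by Lemma 2 so that it ends at $g$. Moving $\theta$ from $\bar\theta$ to an end of $I$ proves the lemma in this case.

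It remains to derive a contradiction from the assumption that the following variations meet neither a half-turn nor an end of $I$.

*Step 1: opposite turns.* Suppose that $\alpha\beta<0$. By reflection, take $\alpha>0>\beta$. The quantity $D=|o'-o^+(\theta)|^2=\ell^2+4$ satisfies
$$D'=2a(\ell\cos\alpha+2\sin\alpha).$$
While $0<\alpha<\pi$, this is positive if $\ell=0$ or if $\alpha<\pi/2$. So as $\theta$ increases, $\ell$ is immediately positive and cannot return to zero, even in a limit where $\alpha\to0$. The LSR path therefore persists until $\alpha=0$ or $\beta=0$. It is then of type RSR or LSL, with $\ell>0$.

*Step 2: turns of the same sign.* By reflection, we may now take the path to be LSL, with $\alpha,\beta\ge0$ and $\alpha+\beta<\pi$. Let $o'$ be the left turning center of $g$. If $B$ has the form (2), put $b=1-r'$, so that $o'=c'+b\nu(\theta_g)$.

If $\ell=0$, the path is $\gamma$ itself, a single arc of angle in $(0,\pi)$. Then $\theta$ is critical. For a line this is immediate. Otherwise $F^+(\theta)=0$, and $d=a\nu(\theta)-b\nu(\theta_g)\neq0$. As $I$ contains no critical heading, we have $\ell>0$.

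It follows that
$$|o'-c|^2=a^2+\ell^2+2a\ell\sin\alpha>a^2,$$
so $\ell$ stays positive as $\theta$ varies. By (3), $\alpha$ is decreasing and $\beta$ is nondecreasing in $\theta$. We can therefore increase $\theta$ until $\alpha=0$, at some $\theta_0\in I$. Alternatively we can decrease it until $\beta=0$, at some $\theta_1\in I$.

If $B$ is a line, the segment of the path at $\theta_1$ lies on it. Then $\theta_1$ is critical, a contradiction. So $B$ has the form (2).

*Step 3: a critical heading is near.* Rotate so that $\theta_0=0$. From now on $\ell$ and $\beta$ denote the values at $\theta_0$. Let $\ell_1$ be the segment length at $\theta_1$, and put $\tau=-\theta_1\in[0,|I|]$. Then $o'-c=(\ell,a)$, and
$$\ell_1e(\beta)=o'-o^+(\theta_1)=\big(\ell-a\sin\tau,\ a(1-\cos\tau)\big).$$
If $\ell>2a\tau$, this gives $\beta<\pi/2$ and $\tan\beta\le\tan(\tau/2)$. In every case, therefore,
$$\min\big(\ell/a,\ \tan(\beta/2)\big)\le2\tau.\tag{4}$$

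Put $w=b\sin\beta$. Direct computation gives
$$F^+(\theta_1)=\ell_1^2>0,\qquad F^+(0)=\ell(\ell+2w),\qquad d=(\ell+w,\ a-b\cos\beta).$$
The function $F^+$ is constant if $d=0$, and has no zero in $I$ otherwise. Hence $\ell+2w>0$. This implies $|w|<\ell+w$, and in particular $d\ne0$. Moreover
$$(F^+)'(0)=2a(\ell+w),\qquad G(0)=w\tan(\beta/2),\qquad G'(0)=-(\ell+w).$$
Consequently
$$\left|\frac{F^+(0)}{(F^+)'(0)}\right|\le\frac\ell a,\qquad \left|\frac{G(0)}{G'(0)}\right|\le\tan\frac\beta2.\tag{5}$$

Let $f$ be $F^+$ or $G$. We claim that $f$ or $f'$ vanishes within distance $\lambda=2|f(0)/f'(0)|$ of $0$. Suppose that $\lambda>0$ and that $f'$ has no zero in $[-\lambda,\lambda]$. Since $f'$ is a sinusoid, $|f'|$ is concave there, so $|f'(s)|\ge|f'(0)|(1-|s|/\lambda)$. Thus $f$ changes monotonically by at least $|f(0)|$ on each side of $0$, and has a zero. This proves the claim.

Finally, $(F^+)'=-2aG'$, so all these zeros are critical headings. By (4) and (5), one of them lies within $4\tau\le4|I|$ of $\theta_0$. This is the required contradiction. $\square$

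### 3.2 Paths through the targets

Fix a scale $U>0$, which will be a guess for $L^*$. Put
$$m=\lceil C_0n^2/\varepsilon\rceil,\qquad \eta=U/m,\qquad h=U/m^2,\qquad \kappa=\min(1,U).$$
Then $h\le\eta$ and $\sqrt{\kappa h}\le\eta$. The absolute constant $C_0$ is taken large enough that every error $O(n^2\eta)$ below is at most $\varepsilon U/2$.

Append a dummy target $T_{n+1}$, whose region is the grid
$$\{(kh,\ l\kappa h):\ k,l\in\mathbb Z,\ |k|,|l|\le10m^2\}.$$
Let $V_i(q)$ be the length of a shortest path from $q$ that visits $T_{i+1},\dots,T_{n+1}$, with $V_{n+1}=0$.

**Lemma 4.** *If $L^*\le U$, then $V_0(q_0)\le L^*+O(\eta)$.*

*Proof.* Let a solution of Problem 1 end at $(p,\theta)$. Along it, $|\sin\theta|\le\kappa$. Put $s=2h+2\sqrt{\kappa h}\le U$. The point $p+se(\theta)$ lies in the rectangle covered by the grid. In the frame of the vehicle at $(p,\theta)$, the grid point nearest to it has coordinates $(x,y)$ with $|x-s|\le2h$ and $|y|\le2\kappa h$. So $x>0$ and $2|y|\le x^2$. The circular arc from $(p,\theta)$ to this grid point has curvature $2|y|/(x^2+y^2)\le1$ and length $O(\eta)$. $\square$

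Call the following points *vertices*: the origin, the grid points, the points and single-configuration positions of the input, and all intersection points of distinct input lines and circles. Let $\mathcal A$ consist of the contact curves of the vertices and of both orientations of all input lines and circles.

For $0\le i<j\le n+1$, an *$(i,j)$-path* is a path that

- starts on a member of $\mathcal A$,
- visits $T_{i+1},\dots,T_{j-1}$, and
- ends at a configuration of $T_j$ that lies on a member of $\mathcal A$.

It is *pinned* if it is an $(i,k)$-path followed by a $(k,j)$-path for some $i<k<j$. If $q$ lies on a member of $\mathcal A$ and $i\le n$, then $V_i(q)$ is attained by an $(i,n+1)$-path.

**Lemma 5.** *(a) A shortest $(i,j)$-path between two given configurations is pinned or locally shortest.*

*(b) Let $\gamma_\lambda$ be a deformation of an $(i,j)$-path $\gamma_0$ that fixes the final configuration and keeps the initial one on a member of $\mathcal A$. Then $\gamma_1$ is an $(i,j)$-path, or some $\gamma_\lambda$ is a pinned $(i,j)$-path.*

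*Proof.* Take an unpinned $(i,j)$-path and fix visiting times for $T_{i+1},\dots,T_{j-1}$. At such a time $t$, the configuration lies on no member of $\mathcal A$. So $t$ is an interior time, and each target visited at $t$ is visited through one of its regions. The position is not a vertex. It therefore lies on at most one input line or circle, and the path crosses that curve transversally.

Every sufficiently close path thus has a time near $t$ at which it lies on the same input curves, and on the same side of all the others. It then lies in the same regions. Use one such time for each distinct visiting time. This shows that all sufficiently close paths visit $T_{i+1},\dots,T_{j-1}$, which gives (a).

For (b), the set of $\lambda$ for which $\gamma_\lambda$ is an $(i,j)$-path is closed. If its largest element is less than $1$, the corresponding path is pinned, by what was just proved. $\square$

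For tight $A\in\mathcal A$, let $\Sigma_A$ be the union of the sets $\Sigma(A,B)$ for $B\in\mathcal A$ and of the boundaries of the sets $\{\theta:A(\theta)\in T_i\}$ for $1\le i\le n+1$. It has polynomially many elements in $N$ and $m$.

A closed parameter interval $I$ of $A\in\mathcal A$ is *regular* if $|I|\le h$ and, when $A$ is tight, also
$$|I|\le\tfrac13,\qquad 4|I|<\operatorname{dist}(I,\Sigma_A).$$
Closed subintervals of regular intervals are regular.

The next lemma takes the place of continuity of $V_i$.

**Lemma 6.** *Let $I$ be a regular interval of $A\in\mathcal A$, and let $q\in A(I)$ satisfy $V_i(q)\le2U$. Then one of the two ends $q'$ of $A(I)$ satisfies*
$$V_i(q')\le V_i(q)+O(n\eta).$$

*Proof.* If $A$ is flyable, start at the rear end and follow $A$ to $q$.

Let $A$ be tight. Each target contains $A(I)$ or is disjoint from it. If $T_{i+1}\supset A(I)$, then $V_i=V_{i+1}$ on $A(I)$. So we may assume that $i\le n$ and $T_{i+1}\cap A(I)=\emptyset$. Every $(i,j)$-path from $A(I)$ then has positive length.

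For paths of length at most $3U$, the error in Lemma 3 is $O(h+\sqrt{\kappa h})$. It is thus at most $C\eta$ for an absolute constant $C$. We prove the following claim by induction on $j>i$. The case $j=n+1$ gives the lemma.

*Claim.* If $\gamma$ is an $(i,j)$-path from $A(I)$ to $g$, and $|\gamma|+C(j-i)\eta\le3U$, then some $(i,j)$-path from an end of $A(I)$ to $g$ has length at most $|\gamma|+C(j-i)\eta$.

Replace $\gamma$ by a shortest $(i,j)$-path with the same ends. If it is pinned, apply the induction hypothesis to its first part and keep the second.

Otherwise it is locally shortest by Lemma 5(a). By Lemma 1 it is of type CSC or has a half-turn. Deform it by Lemma 3, at a cost of at most $C\eta$. By Lemma 5(b), either the deformation ends in the required path, or it contains a pinned $(i,j)$-path. In the second case, apply the induction hypothesis to the first part of that path. This adds at most $C(j-1-i)\eta$.

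No path is pinned when $j=i+1$, so the argument includes the base case. $\square$

A path is *elementary* if it consists of at most $64$ pieces, each a segment or a unit arc of angle at most $\pi/2$. Put
$$\Omega=\{(p,\theta):|p|\le3U,\ |\theta|\le3U\}.$$

**Lemma 7.** *Let $q\in\Omega$ lie on a member of $\mathcal A$, let $i\le n$, and suppose that $V_i(q)\le2U$. Then, for some $j>i$, there is an elementary path $\zeta$ from $q$ that visits $T_{i+1},\dots,T_j$, ends at a configuration $g$ on a member of $\mathcal A$, and satisfies*
$$|\zeta|+V_j(g)\le V_i(q)+O(n\eta).$$

*Proof.* Say that a path *begins well* if it has an elementary initial subpath that visits $T_{i+1}$ and ends on a member of $\mathcal A$. For a suitable absolute constant $C$, we prove the following claim by induction on $j>i$.

*Claim.* If $\gamma$ is an $(i,j)$-path from $q$, and $|\gamma|+C(j-i)\eta\le3U$, then some $(i,j)$-path with the same ends begins well and has length at most $|\gamma|+C(j-i)\eta$.

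For $j=i+1$, take a shortest Dubins path. For $j>i+1$, take a shortest $(i,j)$-path with the same ends. We may assume that it is of type CSC or CCC up to a time $t_1$ at which it visits $T_{i+1}$. If it is pinned, apply induction to its first part. Otherwise it is locally shortest.

Let $t_2$ be the first time at which the subpath starting at $t_1$ has a half-turn. Define $t_3$ from $t_2$ in the same way. By Lemma 1, each of these two subpaths is of type CSC up to any earlier time, and hence up to its end. If $t_2$ or $t_3$ does not exist, the same lemma shows that the whole path has at most nine pieces, with arcs shorter than $2\pi$. It is then elementary.

Otherwise $3U\ge2\pi$, so $\kappa=1$. Also $|p(t_2)|\le6U$. Hence $p(t_2)+z$ is a grid point for some $|z|\le h$. Deform the path by applying Lemma 2 with $\lambda z$ on $[t_1,t_2]$ and with $-\lambda z$ on $[t_2,t_3]$. The ends stay fixed, and the cost is $O(h+\sqrt h)\le C\eta$.

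If this deformation contains a pinned $(i,j)$-path, apply induction to the first part of that path. If not, Lemma 5(b) shows that it ends in an $(i,j)$-path. That path visits $T_{i+1}$ at time $t_1$ and then reaches the grid point. Up to there it has at most $3+3+7+3=16$ pieces, the last three arising from splitting at the insertion points. Its arcs are shorter than $2\pi$, so it begins well. This proves the claim.

Apply the claim to a path attaining $V_i(q)$. On the resulting path, visit each target as early as possible. Its elementary beginning then visits at least one target, and the rest of the path visits all remaining ones. $\square$

## 4 Approximate solution in polynomial time

**Theorem 1.** *Given an instance of Problem 1 and $\varepsilon,\delta\in(0,1)$, one can compute a $\delta$-feasible path of length at most $(1+\varepsilon)L^*$ using a number of bit operations polynomial in $N$, $1/\varepsilon$ and $\log(1/\delta)$. The path consists of $O(n)$ segments and unit arcs of rational lengths.*

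### 4.1 The algorithm

We may take $\varepsilon$ and $\delta$ to be powers of two. If the path of length zero is $\delta$-feasible, return it. Otherwise $L^*>\delta$. Also $L^*\le2^{\operatorname{poly}(N)}$, because every target contains a configuration at most exponentially far from the origin.

Run the following procedure for every power of two $U$ from $\delta$ up to twice this bound. Return the shortest path found. In each run, put $\delta'=c_0\delta/(n(1+U))$ for a small absolute constant $c_0$.

**Cells.** The part of any $A\in\mathcal A$ inside $\Omega$ has parameter length $O(U)$. Cover it by $O(m^2)$ intervals of length at most $h$, and at most $1/3$ if $A$ is tight. On tight curves, keep bisecting every interval that is neither regular nor shorter than $\delta'$. Only $O(|\Sigma_A|)$ intervals of each size are bisected, and this remains true if the distance test errs by a constant factor in favor of bisecting.

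We obtain polynomially many *cells*, each regular or shorter than $\delta'$. Division points are chosen with rational $e(\theta)$, or with one rational coordinate on a line.

**Charges.** Each elementary path of length at most $2U$ is assigned an integer *charge* $k$ such that
$$|\zeta|\le k\eta\le|\zeta|+O(\eta).$$
The rounding rule is given in the Appendix.

**Recursion.** A *label* is a triple $(j,k,J)$, where $1\le j\le n+1$, $0\le k\le2m$, and $J$ is a cell. Each label will have at most two *launch intervals*. There is also an initial label with $j=k=0$, whose launch interval is $\{q_0\}$.

Process the labels in increasing order of $j$. Let $Z(j,k,J)\subset J$ be the set of final parameters of the elementary paths that, for some $i<j$ and $k_0\le k$,

- start in a launch interval of a label $(i,k_0,\cdot)$;
- visit $T_{i+1},\dots,T_j$;
- have charge $k-k_0$ and end in the cell $J$.

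If $Z=Z(j,k,J)$ is nonempty, store two things for each of $\inf Z$ and $\sup Z$. The first is a launch interval of length at most $4\delta'$ that contains all parameters within $\delta'$ of that value. The second is one of the above paths ending in that launch interval, with a pointer to the launch interval in which it starts. The rest of $Z$ is discarded.

**Lemma 8.** *Each label can be processed in polynomial time.*

The proof uses standard real algebraic geometry and is given in the Appendix.

**Output.** If some label $(n+1,k,J)$ has $Z\neq\emptyset$, take one with least $k$ and trace the pointers back. This gives at most $n+1$ elementary paths of total length at most $k\eta\le2U$. Consecutive paths are separated by jumps of at most $4\delta'$ in position and in heading.

Fly their controls one after another from $q_0$. Removing one jump moves the remainder rigidly by $O(\delta'(1+U))$. Rounding the length of one piece down by at most $\delta'$ has an effect of the same order. For small $c_0$, the resulting path is therefore $\delta$-feasible. Its length is at most $k\eta$.

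### 4.2 Proof of Theorem 1

There are polynomially many runs and labels, so the running time follows from Lemma 8. Every output is $\delta$-feasible. It remains to bound the length in a run with $L^*\le U\le2L^*$.

We construct configurations $q$ in launch intervals of labels $(i,k,\cdot)$, with $i$ strictly increasing, such that
$$k\eta+V_i(q)\le L^*+C(in+1)\eta\tag{6}$$
for a large absolute constant $C$. By the choice of $m$, the right side is at most $L^*+\varepsilon U/2\le2U$. Lemma 4 gives (6) for $q_0$.

Suppose that (6) holds with $i\le n$. Tracing pointers shows that $q=(p,\theta)$ satisfies
$$|p|,\ |\theta|\le k\eta+4i\delta'\le3U.$$
So Lemma 7 applies. It gives an index $j>i$ and an elementary path from $q$ to some $g$. Adding the charge of this path to $k$ gives $k'$ with
$$k'\eta+V_j(g)\le k\eta+V_i(q)+O(n\eta)\le2U.$$
Thus $k'\le2m$, and $g\in\Omega$ as before. Hence the parameter of $g$ belongs to $Z=Z(j,k',J)$ for some cell $J$.

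If $|J|<\delta'$, then $g$ itself lies in a launch interval of this label, and we put $q'=g$. Otherwise $J$ is regular. Apply Lemma 6 to $[\inf Z,\sup Z]$. It gives an end $q'$ with $V_j(q')\le V_j(g)+O(n\eta)$, and both ends lie in launch intervals. In either case (6) holds for $(j,k',q')$.

The construction ends with $i=n+1$. By (6), the output of this run has length at most $L^*+\varepsilon U/2\le(1+\varepsilon)L^*$. $\square$

## 5 Limits of approximation

### 5.1 Nonzero entry angles

A configuration *enters* the circle of center $c$ and radius $r>0$ *at angle* $\phi\in[0,\pi/2]$ if
$$|p-c|=r,\qquad \langle c-p,e(\theta)\rangle=r\sin\phi.$$
As in [4], the center may lie on either side of the vehicle. The case $\phi=0$ is covered by Theorem 1. In this subsection angles are given by $\cos\phi$, and $N$ includes the digits of $\delta$.

**Theorem 2.** *Fix $\chi<1$ and an interval $\Phi\subset(0,\pi/2]$ of positive length. Consider sequences of concentric circles, each with at most two permitted entry angles, all in $\Phi$, followed by one disk. It is NP-hard to compute a $\delta$-feasible path of length at most $2^{N^\chi}L^*$. If $\pi/2\in\Phi$, this holds with a single entry angle per circle.*

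*Proof.* Choose $\phi_0$ in the interior of $\Phi$ with rational sine and cosine. For the last assertion, choose $\phi_0=\pi/2$ instead. The common center is $c=(\sin\phi_0,\cos\phi_0)$. Constants in this proof may depend on $\Phi$ and $\phi_0$.

*Reduced coordinates.* Put
$$X=|o^+-c|^2,\qquad Y=|o^--c|^2,\qquad \xi=\langle c-p,e(\theta)\rangle,\qquad \omega=\langle c-p,\nu(\theta)\rangle.$$
Then
$$|p-c|^2=\frac{X+Y}2-1,\qquad \omega=\frac{Y-X}4,\qquad \xi^2=|p-c|^2-\omega^2.$$
By (1),
$$\dot X=-2\xi(1-u),\qquad \dot Y=-2\xi(1+u),\qquad d\theta=\frac{dX-dY}{4\xi}.\tag{7}$$

Let $P_0$ be the initial value of $(X,Y)$. There is a constant $\Lambda>0$ such that every path from $q_0$ of length at most $\Lambda$ stays in a small square about $P_0$ on which:

- $\xi$ is a smooth function of $(X,Y)$, bounded below by a positive constant;
- the entry angle lies in $\Phi$;
- $\omega$ is bounded below by a positive constant, if $\phi_0<\pi/2$.

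Along such a path, both $X$ and $Y$ are nonincreasing. Left arcs keep $X$ fixed and right arcs keep $Y$ fixed.

*Construction.* We reduce from PARTITION [19]: given positive integers $w_1,\dots,w_k$, are there signs with $\sum\pm w_i=0$? Let $W=\sum w_i$, and let $\sigma=2^{-B}$ be such that $\sigma W$ is below a small constant.

For $s_i>0$, put
$$P_i^+=P_{i-1}-(s_i,0),\qquad P_i^-=P_{i-1}-(0,s_i),\qquad P_i=P_{i-1}-(s_i,s_i).$$
These points and $P_{i-1}$ are the corners of a square $Q_i$. Let $\Delta_i^\pm$ be the change of heading along the two sides from $P_{i-1}$ through $P_i^\pm$ to $P_i$. Since $(\partial_X+\partial_Y)\xi^2=1$, Green's theorem and (7) give
$$\Delta_i^+-\Delta_i^-=\iint_{Q_i}\frac{dX\,dY}{8\xi^3}.$$
This is increasing in $s_i$ and is of order $s_i^2$. The $\Delta_i^\pm$ are differences of explicit arc angles. By bisection, we can therefore compute successively dyadic numbers $s_i=O(\sigma\sqrt{w_i})$, of $O(B)$ bits, such that
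$$|\Delta_i^+-\Delta_i^--2\sigma^2w_i|\le\sigma^4.$$

The points $P_i^+$ and $P_i^-$ have the same $X+Y$, so they correspond to the same circle about $c$. Let $T_{2i-1}$ be this circle with the entry angles of these two points. If $\phi_0=\pi/2$, the two points have opposite values of $\omega$, so the two angles coincide. Let $T_{2i}$ be the circle and angle of $P_i$.

Put $\theta_*=\frac12\sum_i(\Delta_i^+ +\Delta_i^-)$ and
$$p_*=c-\xi(P_k)e(\theta_*)-\omega(P_k)\nu(\theta_*).$$
The last target is a disk of radius $\sigma^3$ with a rational center within $\sigma^4$ of $p_*$. Set $\delta=\sigma^4$.

Choosing one of $P_i^\pm$ in each square and following the sides gives the final heading
$$\theta_*+\sigma^2\sum_i\pm w_i+O(k\sigma^4).\tag{8}$$

*If a partition exists,* the corresponding path ends within $O(k\sigma^4)$ of $p_*$, hence in the disk. By (7), $L^*=O(\sum s_i)=O(\sigma W)$.

*If no partition exists,* suppose that a $\delta$-feasible path has length at most $\Lambda$. At its visits, $(X,Y)$ is within $O(\delta)$ of one of $P_i^\pm$ and then of $P_i$, for $i=1,\dots,k$. Both coordinates are monotone. So between consecutive visits, one of them has total variation $O(\delta)$. By (7), the change of heading between these visits is within $O(\delta)$ of the change along the corresponding side.

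The heading at the visit of $T_{2k}$ is therefore given by (8), with a nonzero integer sum. Its distance from $\theta_*$ lies between $\sigma^2/2$ and $1$. So the position at this visit is at least a constant times $\sigma^2$ away from $p_*$.

On the other hand, $X+Y$ changes by $O(\sigma^3)$ between this visit and the visit of the disk. It decreases at rate $4\xi$, so only $O(\sigma^3)$ time passes. The vehicle cannot come within $\delta$ of the disk in that time. Hence every $\delta$-feasible path is longer than $\Lambda$.

*The gap.* The two cases differ by a factor of order at least $2^B/W$, while $N=O(kB)$. Take $B$ to be a sufficiently large fixed power of the size of the PARTITION instance. The factor then exceeds $2^{N^\chi}$ for all large instances. Comparing the length of the computed path with $\Lambda$ decides PARTITION. $\square$

### 5.2 Zero tolerance

The sum-of-square-roots problem asks whether $\sum\sqrt{w_i}\le K$ for given positive integers $w_i$ and $K$. We know of no polynomial-time algorithm for it.

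**Proposition 1.** *If $L^*$ in Problem 1 can be approximated within a factor $10$ in polynomial time, then the sum-of-square-roots problem is in P.*

*Proof.* We may assume that $w_i\le K^2$. Put $\sigma=1/(100K)$ and $y_i=2-\sqrt{4-\sigma^2w_i}$. The targets are the lines $y=y_1,\ y=0,\ y=y_2,\ y=0,\dots$, each to be met with heading $0$. They are followed by the configuration with position $(2\sigma K,0)$ and heading $0$.

A path from $q_0$ of length at most $1/2$ is a graph over the $x$-axis, with $|d\sin\theta/dx|\le1$. Between two points with heading $0$ at horizontal distance $X$, its height therefore changes by at most $2-\sqrt{4-X^2}$. Equality holds for two equal opposite arcs. So each passage between $y=0$ and $y=y_i$ needs horizontal distance $\sigma\sqrt{w_i}$, and this distance suffices.

It follows that $L^*<0.03$ if $\sum\sqrt{w_i}\le K$, and $L^*>1/2$ otherwise. $\square$

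## 6 Conclusions

The shortest Dubins path from a given configuration through an ordered sequence of tangential circles and regions can be approximated within $1+\varepsilon$ in polynomial time, up to an exponentially small tolerance. The reason is that, away from a few critical headings, a tangential contact can always slide in at least one direction at small cost. A nonzero entry angle can remove this freedom. The heading then records all earlier choices, and approximation becomes NP-hard.

The degree of the polynomial in Theorem 1 is large, and no claim of practical speed is made. Obstacles, a free visiting order, and closed tours with no prescribed configuration are not treated.

## Appendix: Proof of Lemma 8

Parametrize a segment by its length, and an arc of angle $\varphi\le\pi/2$ by $\tan(\varphi/2)\in[0,1]$. For each of these two kinds of piece and each $l=1,\dots,2m+1$, fix a rational threshold on the parameter that corresponds to a length in $[(l-1)\eta,l\eta]$. For arcs, use the threshold $1$ once $l\eta\ge\pi/2$. The charge of a piece is the least $l$ whose threshold is at least its parameter. The charge of an elementary path is the sum over its pieces. This has the property required in Section 4.1.

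Fix a launch interval, a cell $J$, and one of the boundedly many words of an elementary path. Use the following variables, in this order:

1. an algebraic coordinate along $J$, namely a half-angle tangent or a linear coordinate;
2. such a coordinate along the launch interval, and the parameters of the pieces;
3. one variable $s\in[0,1]$, which marks on every piece the point whose parameter is $s$ times that of the piece.

The number of variables is bounded. We need conditions stating that the path has the given ends, that the variables lie in their ranges, and that a parameter is below a threshold. We also need conditions stating that the marked configuration of a piece lies in one input half-plane, disk, disk complement, contact curve or single configuration. Each is a first-order formula of bounded size with rational coefficients. By quantifier elimination, each is a Boolean combination of boundedly many polynomial sign conditions of bounded degree. There are polynomially many conditions in total.

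For a fixed number of variables, a cylindrical algebraic decomposition on which given rational polynomials have constant signs can be computed in polynomial time, together with algebraic sample points [20]. Compute one with $s$ as the last variable. Over each part of the induced decomposition of the other variables, the sequence of sign patterns met as $s$ increases is constant. Whether the path visits $T_{i+1},\dots,T_j$ is therefore constant on that part, and can be decided by one scan at its sample point. The charge and the end conditions are constant there too.

By cylindricity, the accepted parts project onto points and open intervals of the first axis, with computable algebraic endpoints. Their union over all words and earlier launch intervals is $Z$. This gives $\inf Z$ and $\sup Z$.

Round outward to obtain the launch intervals. The precision needed depends only on the input, $U$, $m$ and $\delta'$, so bit sizes do not grow from one label to the next. Repeating the computation with the first variable restricted to a launch interval gives the path to be stored. The same method decides whether the path of length zero is $\delta$-feasible. $\square$

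## References

[1] L. E. Dubins. On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents. *Amer. J. Math.* 79 (1957), 497–516.

[2] A. Balluchi and P. Souères. Optimal feedback control of Dubins' car tracking circular reference paths. *IEEE CDC*, 1996.

[3] S. G. Manyam, D. Casbeer, A. Von Moll and Z. Fuchs. Shortest Dubins path to a circle. arXiv:1804.07238.

[4] Z. Chen. On Dubins paths to a circle. arXiv:1907.09265.

[5] J.-H. Lee, O. Cheong, W.-C. Kwon, S. Y. Shin and K.-Y. Chwa. Approximation of curvature-constrained shortest paths through a sequence of points. *ESA*, 2000, 314–325.

[6] H.-S. Kim and O. Cheong. The cost of bounded curvature. *Comput. Geom.* 46 (2013), 648–672.

[7] S. Rathinam and P. Khargonekar. An approximation algorithm for a shortest Dubins path problem. arXiv:1604.05064.

[8] X. Goaoc, H.-S. Kim and S. Lazard. Bounded-curvature shortest paths through a sequence of points using convex optimization. *SIAM J. Comput.* 42 (2013).

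[9] P. Váňa and J. Faigl. Optimal solution of the Generalized Dubins Interval Problem: finding the shortest curvature-constrained path through a set of regions. *Autonomous Robots* 44 (2020).

[10] M. Dror, A. Efrat, A. Lubiw and J. S. B. Mitchell. Touring a sequence of polygons. *STOC*, 2003.

[11] B. Qi, R. Qi and X. Chen. New approximation algorithms for touring regions. arXiv:2303.06759.

[12] S. Fortune and G. Wilfong. Planning constrained motion. *Ann. Math. Artif. Intell.* 3 (1991).

[13] P. Jacobs and J. Canny. Planning smooth paths for mobile robots. *IEEE ICRA*, 1989.

[14] J. Backer and D. Kirkpatrick. Finding curvature-constrained paths that avoid polygonal obstacles. *SoCG*, 2007.

[15] J. Backer and D. Kirkpatrick. A complete approximation algorithm for shortest bounded-curvature paths. *ISAAC*, 2008.

[16] G. J. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS J. Comput.* 12 (2000).

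[17] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko. *The Mathematical Theory of Optimal Processes*. Interscience, 1962.

[18] R. Vinter. *Optimal Control*. Birkhäuser, 2000.

[19] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972.

[20] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006, Chapter 11.
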